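\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\bs}{\boldsymbol}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\tr}{\mathrm{T}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\supercite}[1]{\textsuperscript{\cite{#1}}}

\begin{document}

\begin{center}
{\bf\Large A Short Proof of the Gaussian and Multiplier Bootstrap
Approximations for the $k$th Largest Coordinate}

\vspace{3mm}
Claude. Autonomous unpublished manuscript
\end{center}

\noindent\textbf{Abstract} ~ Ding, Li, Shi, Sun and Zhang showed that Gaussian
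and Gaussian multiplier bootstrap critical values for the $k$th largest
coordinate of a sum of $n$ independent sub-exponential vectors in $\RR^p$ have
size error at most of order $k^2\{B_n^2\ln^5(pn)/n\}^{1/4}$, whatever the
correlations. We give a short, self-contained proof under the same conditions
and with the same dependence on $k$, $B_n$, $p$ and $n$. It uses one
interpolation, along which the threshold moves at constant speed. This motion
creates a negative term that absorbs the Taylor errors, so that no recursion,
moment matching or Stein kernel is needed.

\section{Introduction}

A test based on the $k$th largest of many statistics rejects when at least $k$
of them are large. Its critical value depends on their joint law, and the
Gaussian multiplier bootstrap estimates this value without a model for the
correlations. Our purpose is to give a simple proof that the estimate is
accurate in high dimensions.

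Consider independent centered observations
$\bs X_i=(X_{i1},\ldots,X_{ip})^\tr$, $i=1,\ldots,n$, with sample mean
$\overline{\bs X}$. The normalized sum, its Gaussian analog and its bootstrap
analog are
\[
\bs T=\frac1{\sqrt n}\sum_{i=1}^n\bs X_i,\qquad
\bs Q\sim N\big(\bs 0,\E[\bs T\bs T^\tr]\big),\qquad
\bs G=\frac1{\sqrt n}\sum_{i=1}^ne_i(\bs X_i-\overline{\bs X}),
\]
where the $e_i$ are independent $N(0,1)$ variables, independent of the data.
For $\bs x\in\RR^p$, let $x_{(k)}$ be the $k$th largest of $x_1,\ldots,x_p$ and
$x_{[k]}$ the $k$th largest of $|x_1|,\ldots,|x_p|$. We compare the law of
$T_{(k)}$ with those of $Q_{(k)}$ and $G_{(k)}$.

For $k=1$, Chernozhukov, Chetverikov and Kato\supercite{CCK13} obtained such
comparisons with $p\gg n$. Together with Koike\supercite{CCKK22}, they reached
the rate $n^{-1/4}$, up to logarithms, by an iterative randomized Lindeberg
method. Faster rates for rectangles under arbitrary correlations have since
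been proved\supercite{GZ,LM,CCKK26,HC}. For $k\ge2$ the set
$\{\bs x:x_{(k)}\le t\}$ is not even convex. Kozbur\supercite{Kozbur} proved
anti-concentration for Gaussian order statistics, and Song and
Feng\supercite{SF} developed second-order bootstrap expansions. The theorem
considered here is due to Ding, Li, Shi, Sun and Zhang\supercite{DLSSZ}
(their Theorems 4.1--4.4), and theirs is the only proof of it that we know.
They bound five derivatives of a nested soft maximum and run the Lindeberg
recursion of \cite{CCKK22}, referring to that paper for several steps. This
compares $\bs T$ with a bootstrap whose Beta multipliers match third moments.
Stein kernels then lead from the Beta bootstrap to the Gaussian one.

We replace these stages by one differential inequality. Let $u(s,t)$ be a
smoothed probability that the $k$th largest coordinate of
$\sqrt s\,\bs T+\sqrt{1-s}\,\bs Q$ exceeds $t$. For a suitable smoothing,
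\[
|\partial_su|\le-c\,\partial_tu+\text{a negligible term},
\]
and integration along a straight line shows that the laws of $T_{(k)}$ and
$Q_{(k)}$ agree up to a small shift. The recursion in \cite{CCKK22,DLSSZ}
serves to bound the probability that a non-Gaussian sum lies near the threshold.
Here that probability corresponds to $-\partial_tu$, and it cancels without
being estimated. Anti-concentration is then needed only for $Q_{(k)}$. We prove
every ingredient from classical tools, chiefly Gaussian integration by parts,
the trapezoidal rule and Markov's inequality.

Several of the ingredients are borrowed. The symmetry of an exchangeable pair
was used to remove third-order terms by Fang and Koike\supercite{FK}. The
argument closest to ours is the one for rectangles in
\cite[Theorem 2(ii)]{CCKK26}, which builds on \cite[Lemma A.1]{CCKK22} and
combines logistic smoothing, Slepian interpolation, independent copies and a
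trapezoidal identity. Absorbing a Taylor error into a term of fixed sign is also
the principle behind the entropy corrections in \cite{HC,CCKK26}. Approximating
$x_{(k)}$ by a difference of two log-sum-exp functions is a known device; see
the discussion in \cite{BBS}. Our anti-concentration proof condenses the
monotonicity argument of \cite{CCK15,Kozbur}, with a cutoff at $\sqrt{2\ln p}$
as in Nazarov\supercite{Nazarov}. What we add is the use of a linearly moving
threshold, together with the pointwise bounds of Lemma~\ref{lem:smooth} that
make it work for every $k$.

Throughout, $n,p\ge3$, $1\le k\le p$ and $L=\ln(pn)$. The letter $C$ denotes
universal constants, and $\lesssim$ hides a constant that depends only on the
fixed numbers $b_1,b_2$ of Section~\ref{sec:main}. For vectors and matrices,
$\|\cdot\|_\infty$ and $\|\cdot\|_1$ are the maximum and the sum of the absolute
entries, and $\langle\cdot,\cdot\rangle$ is the entrywise inner product. We
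write $\partial_{\bs y}$ for the derivative along $\bs y$, $a_+=\max\{a,0\}$,
and $\Pr^*$ for probability given the data.

\section{Smooth function}

The number $x_{(k)}$ is the largest sum of $k$ coordinates minus the largest sum
of $k-1$ coordinates. We soften both maxima. For $A\subseteq\{1,\ldots,p\}$, put
\[
x_A=\frac1k\sum_{j\in A}x_j,\qquad
\Lambda_m(\bs x)=\ln\sum_{|A|=m}\e^{x_A},\qquad
F=\Lambda_k-\Lambda_{k-1},
\]
so that $\Lambda_0=0$. With the logistic function $g(z)=1/(1+\e^{-z})$, define
\[
f_t(\bs x)=g\big(F(\bs x)-t\big),\qquad
d_t(\bs x)=-\partial_tf_t(\bs x)=g'\big(F(\bs x)-t\big)\in(0,1).
\]
The next lemma bounds the derivatives in $\bs x$ by the derivative in the
threshold $t$.

\begin{lemma}\label{lem:smooth}
The function $f_t(\bs x)$ has bounded derivatives of every order. For all
$\bs x\in\RR^p$ and $t\in\RR$, the following hold.

(i) $|F(\bs x)-x_{(k)}/k|\le\ln p$.

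(ii) $\|\nabla^2f_t(\bs x)\|_1\le8\,d_t(\bs x)$.

(iii) If $\bs y_1,\ldots,\bs y_n\in[-M,M]^p$ and $0\le v\le1$, then
\[
\sum_{i=1}^n\big|\partial^4_{\bs y_i}f_t(\bs x+v\bs y_i)\big|
\le C\,d_t(\bs x)\,\e^{4M}\max_j\sum_{i=1}^ny_{ij}^4 .
\]
\end{lemma}

\section{Theoretical preparations}

We need a comparison up to a shift, an anti-concentration inequality to remove
the shift, and a bound on sample moments. Their proofs are in
Section~\ref{sec:proofs}.

\subsection{Distributional approximation}

Let $\bs Z\sim N(\bs0,\Sigma)$ in $\RR^p$. We compare $\bs Z$ with a vector
$\bs S$ of one of two kinds, and attach a discrepancy $R$ to each.

\medskip
\noindent(a) {\it $\bs S\sim N(\bs0,\Gamma)$, and $R=\|\Gamma-\Sigma\|_\infty$.}

\medskip
\noindent(b) {\it $\bs S=\sum_{i=1}^n\bs\xi_i$, where the $\bs\xi_i$ are
independent and centered with finite fourth moments. Take an independent copy
$(\bs\xi_i')$ of $(\bs\xi_i)$, put $\bs Y_i=\bs\xi_i'-\bs\xi_i$ and
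$M=\max_{i,j}|Y_{ij}|$, and set
\[
\Gamma=\frac12\sum_{i=1}^n\bs Y_i\bs Y_i^\tr,\qquad
R=\|\Gamma-\Sigma\|_\infty+\e^{4M}\max_j\sum_{i=1}^nY_{ij}^4 .
\]}

\begin{proposition}[Comparison up to a shift]\label{prop:shift}
There is a universal $C_0$ such that, in both cases, for all $a\ge\ln p$ and
$x\in\RR$,
\[
\Pr\big(S_{(k)}>x+(C_0+4)ka\big)\le\Pr(Z_{(k)}>x)+2\e^{-a}+C_0\,\E(R-a)_+ .
\]
The inequality also holds with $S_{(k)}$ and $Z_{(k)}$ interchanged.
\end{proposition}

\subsection{Anti-concentration inequality}

\begin{proposition}[Anti-concentration]\label{prop:anti}
Let $\bs Z$ be Gaussian in $\RR^p$, with any mean and with all coordinate
variances at least $\sigma^2>0$. For $x\in\RR$ and $\epsilon>0$,
\[
\Pr(x<Z_{(k)}\le x+\epsilon)\le\frac\epsilon\sigma\big(k\sqrt{2\ln p}+1\big).
\]
\end{proposition}

If $\min_j\Sigma_{jj}\ge\sigma^2$ and $a\ge\ln p$, the two propositions, with
$\epsilon=(C_0+4)ka$, give
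\begin{equation}\label{eq:ks}
\sup_x\big|\Pr(S_{(k)}\le x)-\Pr(Z_{(k)}\le x)\big|
\le C\Big\{\frac{k^2a\sqrt{\ln p}}{\sigma}+\e^{-a}+\E(R-a)_+\Big\}.
\end{equation}

\subsection{Concentration of sample moments}

After rescaling the data, the following lemma lets us take $a$ of order $L$.

\begin{lemma}\label{lem:conc}
Let $L\le n$, and let $\bs\zeta_1,\ldots,\bs\zeta_n$ be independent centered
vectors in $\RR^p$ with $\E\exp(6L|\zeta_{ij}|)\le2$ and
$\sum_i\E\zeta_{ij}^4\le b_2^2L$ for all indices. With probability at least
$1-7(pn)^{-5}$, we have $\max_{i,j}|\zeta_{ij}|\le1$ and
\[
\Big\|\sum_i\big(\bs\zeta_i\bs\zeta_i^\tr-\E[\bs\zeta_i\bs\zeta_i^\tr]\big)\Big\|_\infty
+\max_j\sum_i\zeta_{ij}^4
+\frac1n\Big\|\sum_i\bs\zeta_i\Big\|_\infty^2\lesssim L .
\]
\end{lemma}

\section{Kolmogorov--Smirnov distances for
\texorpdfstring{$T_{(k)}$ and $T_{[k]}$}{T(k) and T[k]}}\label{sec:main}

Fix $0<b_1\le b_2$, and let $B_n\ge1$ be allowed to grow with $n$. The
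conditions are those of \cite{DLSSZ}.

\medskip
\noindent(KS1) {\it $\E\exp(|X_{ij}|/B_n)\le2$ for all $i$ and $j$.}

\noindent(KS2) {\it $n^{-1}\sum_i\E X_{ij}^2\ge b_1^2$ and
$n^{-1}\sum_i\E X_{ij}^4\le B_n^2b_2^2$ for all $j$.}

\medskip
\noindent For $\alpha\in(0,1)$, define
$c^Q_{1-\alpha}=\inf\{x:\Pr(Q_{(k)}\le x)\ge1-\alpha\}$, and define
$c^G_{1-\alpha}$ in the same way from $\Pr^*(G_{(k)}\le x)$. Write
\[
r_n=\Big(\frac{B_n^2\ln^5(pn)}{n}\Big)^{1/4}.
\]

\begin{theorem}[Gaussian approximation]\label{thm:gauss}
Under (KS1) and (KS2),
\begin{equation}\label{eq:TQ}
\sup_x\big|\Pr(T_{(k)}\le x)-\Pr(Q_{(k)}\le x)\big|\lesssim k^2r_n ,
\end{equation}
and $|\Pr(T_{(k)}>c^Q_{1-\alpha})-\alpha|\lesssim k^2r_n$ for every
$\alpha\in(0,1)$.
\end{theorem}

\begin{theorem}[Multiplier bootstrap approximation]\label{thm:boot}
Under (KS1) and (KS2), with probability at least $1-7(pn)^{-5}$,
\begin{equation}\label{eq:GQ}
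\sup_x\big|\Pr^*(G_{(k)}\le x)-\Pr(Q_{(k)}\le x)\big|\lesssim k^2r_n .
\end{equation}
Moreover, $|\Pr(T_{(k)}>c^G_{1-\alpha})-\alpha|\lesssim k^2r_n$ for every
$\alpha\in(0,1)$.
\end{theorem}

The $k$th largest coordinate of $(\bs x,-\bs x)\in\RR^{2p}$ is $x_{[k]}$, and
$\ln(2pn)\le2L$. Applying the theorems to $(\bs X_i,-\bs X_i)$ therefore covers
absolute values.

\begin{corollary}\label{cor:abs}
Theorems~\ref{thm:gauss} and~\ref{thm:boot} hold for $T_{[k]}$, $Q_{[k]}$,
$G_{[k]}$ and the corresponding quantiles.
\end{corollary}

\begin{remark}\label{rem:shift}
The bounds \eqref{eq:TQ} and \eqref{eq:GQ} persist when any $\bs\mu\in\RR^p$ is
added to $\bs T$, $\bs Q$ and $\bs G$, with the same constants and the same
exceptional event. One adds $\bs\mu$ to $\bs W_s$ in the proof of
Proposition~\ref{prop:shift}, and nothing else changes.
\end{remark}

\section{Kolmogorov--Smirnov distances for \texorpdfstring{$T_\psi$}{T psi}}

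This section records a consequence and is not used in the proofs of the theorems
above. For $\psi:\RR^k\to\RR$, write $x_\psi=\psi(x_{[1]},\ldots,x_{[k]})$. Ding
et al.\ treat $T_\psi$ under four more conditions.

\medskip
\noindent(KS3) {\it $\E(\bs v^\tr\bs T)^2\ge b_1^2$ for all $\bs v$ in the set
$\mathcal V$ of Euclidean unit vectors with at most $k$ nonzero entries.}

\noindent(KS4) {\it On $[0,\infty)^k$, $\psi$ is nondecreasing in each argument.}

\noindent(KS5) {\it On $[0,\infty)^k$, sorting the arguments in decreasing order
does not decrease $\psi$.}

\noindent(KS6) {\it The sublevel sets of $\psi$ are closed and convex.}

\begin{corollary}\label{cor:psi}
Under (KS1)--(KS6),
\[
\sup_t\big|\Pr(T_\psi\le t)-\Pr(Q_\psi\le t)\big|\lesssim k^{7/4}r_n .
\]
With probability at least $1-14(pn)^{-5}$, the same bound holds with
$\Pr^*(G_\psi\le t)$ in place of $\Pr(Q_\psi\le t)$.
\end{corollary}

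Theorems 5.1 and 5.2 of \cite{DLSSZ} have the factor $k^{7/2}$. We use the same
reduction to polytopes, which goes back to \cite{CCK17}, but we discretize the
normal vectors instead of the vertices.

\section{A concluding remark}

The proof separates the two factors of $k$ in the main bound. One is the size of
the shift in Proposition~\ref{prop:shift}, which needs no lower bound on the
variances. The other is the density bound for $Q_{(k)}$ in
Proposition~\ref{prop:anti}. We do not claim that either the power of $k$ or the
power of $n$ is optimal.

\section{Technical details}\label{sec:proofs}

\subsection{Proof of Lemma \ref{lem:smooth}}

Put $z=\exp(x_{(k)}/k)$. Every $k$-set contains an index $j$ with
$x_j\le x_{(k)}$. Deleting it shows that
$\e^{\Lambda_k}\le pz\,\e^{\Lambda_{k-1}}$, because each $(k-1)$-set arises at
most $p$ times. Every $(k-1)$-set omits an index $j$ with $x_j\ge x_{(k)}$.
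Adding it shows that $z\,\e^{\Lambda_{k-1}}\le k\,\e^{\Lambda_k}$, because each
$k$-set arises at most $k$ times. This proves (i).

From now on $A$ ranges over the sets of size $m\in\{k-1,k\}$. The weights
$\pi_{\bs x}(A)=\exp\{x_A-\Lambda_{|A|}(\bs x)\}$ sum to one for each size, and
\[
\Lambda_m(\bs x+\bs y)-\Lambda_m(\bs x)=\ln\sum_{|A|=m}\pi_{\bs x}(A)\,\e^{y_A}.
\]
Thus the derivatives of $\Lambda_m$ at $\bs x$ are the cumulants, under these
weights, of the vector $(k^{-1}\ind\{j\in A\})_{j\le p}$, whose $\ell_1$ norm is
at most one. They are therefore bounded, with $\|\nabla\Lambda_m\|_1\le1$ and
$\|\nabla^2\Lambda_m\|_1\le2$. Since $g'=g(1-g)$, each derivative of $g$ is $g'$
times a polynomial in $g$, and $|g''|\le g'$. Hence $f_t$ has bounded
derivatives, and (ii) follows from
$\nabla^2f_t=g''\,\nabla F\,\nabla F^\tr+g'\,\nabla^2F$.

For (iii), let $\nu=\sum_A\pi_{\bs x}(A)y_A^4$. A cumulant of order $q\le4$ is a
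fixed linear combination of products of moments of total order $q$. So
$|\partial_{\bs y}^qF(\bs x)|\le C\nu^{q/4}$ for $1\le q\le4$, by H\"older's
inequality. By the chain rule, $\partial_{\bs y}^4f_t$ is a fixed sum of terms
$g^{(l)}(F-t)\,\partial_{\bs y}^{q_1}F\cdots\partial_{\bs y}^{q_l}F$ with
positive $q_1,\ldots,q_l$ adding up to $4$. Therefore
\[
|\partial_{\bs y}^4f_t(\bs x)|\le C\,d_t(\bs x)\sum_A\pi_{\bs x}(A)\,y_A^4 .
\]
Replacing $\bs x$ by $\bs x+v\bs y_i$ changes each $x_A$ and each $\Lambda_m$ by
at most $M$. It thus multiplies $\pi_{\bs x}(A)$ by at most $\e^{2M}$. The same
is true of $d_t(\bs x)$, since $|(\ln g')'|\le1$. The left side of (iii) is
consequently at most
\[
C\,d_t(\bs x)\,\e^{4M}\sum_A\pi_{\bs x}(A)\sum_i(\bs y_i)_A^4 .
\]
As $|A|\le k$, Jensen's inequality gives
$\sum_i(\bs y_i)_A^4\le k^{-1}\sum_{j\in A}\sum_iy_{ij}^4\le\max_j\sum_iy_{ij}^4$.
The weights have total mass two, and (iii) follows. \qed

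\subsection{Proof of Proposition \ref{prop:shift}}

We may assume that $\E R<\infty$ and that $\bs Z$ is independent of all the other
variables. Set
\[
\bs W_s=\sqrt s\,\bs S+\sqrt{1-s}\,\bs Z,\qquad u(s,t)=\E f_t(\bs W_s).
\]
The function $u$ is continuous on $[0,1]\times\RR$ and continuously
differentiable for $0<s<1$, with $\partial_tu=-\E\,d_t(\bs W_s)$.

\medskip
\noindent{\bf Step 1 (the derivative in $s$).} We show that
\begin{equation}\label{eq:key}
|\partial_su(s,t)|\le C_0\,\E[d_t(\bs W_s)R].
\end{equation}
Write $f=f_t$ and $\bs W=\bs W_s$. Gaussian integration by parts in $\bs Z$ gives
\begin{equation}\label{eq:slepian}
2\,\partial_su=s^{-1/2}\,\E\langle\bs S,\nabla f(\bs W)\rangle
-\E\langle\Sigma,\nabla^2f(\bs W)\rangle .
\end{equation}
In case (a), the first term equals $\E\langle\Gamma,\nabla^2f(\bs W)\rangle$ for
the same reason, and Lemma~\ref{lem:smooth}(ii) yields \eqref{eq:key}.

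In case (b), put $H(v)=\sum_i\E f(\bs W+v\bs Y_i)$. Each $\bs\xi_i'$ is centered
and independent of $\bs W$, so
\[
H'(0)=-\E\langle\bs S,\nabla f(\bs W)\rangle,\qquad
H''(0)=2\,\E\langle\Gamma,\nabla^2f(\bs W)\rangle .
\]
Exchanging $\bs\xi_i$ and $\bs\xi_i'$ preserves the joint law and turns
$\bs W+v\bs Y_i$ into $\bs W+(\sqrt s-v)\bs Y_i$. Hence $H(v)=H(\sqrt s-v)$, which
gives $H'(\sqrt s)=-H'(0)$ and $H''(\sqrt s)=H''(0)$. By the trapezoidal rule,
for some $v\in[0,\sqrt s]$,
\[
-2H'(0)=\int_0^{\sqrt s}H''(w)\,\mathrm dw
=\sqrt s\,H''(0)-\frac{s^{3/2}}{12}H^{(4)}(v).
\]
Substituting this in \eqref{eq:slepian}, we obtain
\[
2\,\partial_su=\E\langle\Gamma-\Sigma,\nabla^2f(\bs W)\rangle
-\frac s{24}\,\E\sum_i\partial_{\bs Y_i}^4f(\bs W+v\bs Y_i).
\]
Parts (ii) and (iii) of Lemma~\ref{lem:smooth}, applied inside the expectations,
yield \eqref{eq:key}.

\medskip
\noindent{\bf Step 2 (moving the threshold).} Let $\delta=C_0\E(R-a)_+$. Since
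$R\le a+(R-a)_+$ and $0<d_t<1$, inequality \eqref{eq:key} implies
\[
|\partial_su|+C_0a\,\partial_tu\le\delta .
\]
Both $s\mapsto u(s,t+C_0as)$ and $s\mapsto u(1-s,t+C_0as)$ therefore have
derivative at most $\delta$. Integrating over $[0,1]$ gives
\begin{equation}\label{eq:line}
\E f_{t+C_0a}(\bs S)\le\E f_t(\bs Z)+\delta,\qquad
\E f_{t+C_0a}(\bs Z)\le\E f_t(\bs S)+\delta .
\end{equation}
By Lemma~\ref{lem:smooth}(i), $a\ge\ln p$ and $g(-a)=1-g(a)\le\e^{-a}$, we have
for all $\bs w$ and $t$
\[
\ind\{w_{(k)}>k(t+2a)\}-\e^{-a}\le f_t(\bs w)\le\ind\{w_{(k)}>k(t-2a)\}+\e^{-a}.
\]
Insert these bounds in \eqref{eq:line} and take $t=x/k+2a$. \qed

\subsection{Proof of Proposition \ref{prop:anti}}

Let $\sigma_j^2$ be the variance of $Z_j$ and put $V_j=(Z_j-x)/\sigma_j$. If
$x<Z_{(k)}\le x+\epsilon$, then at least $k$ of the $V_j$ are positive and fewer
than $k$ exceed $\epsilon/\sigma$. It is thus enough to bound
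$\Pr(V_{(k)}\in I)$ for $I=(0,\epsilon/\sigma]$.

Let $J$ be the set of indices of the $k$ largest $V_j$, with ties broken in favor
of the smaller index. For fixed $j$, Gaussian regression gives
$V_l-V_j=U_l-(1-\rho_{jl})V_j$, where the vector $(U_l)$ is independent of $V_j$
and $\rho_{jl}\le1$ is a correlation. Raising $V_j$ with $(U_l)$ fixed cannot
remove $j$ from $J$. So $q_j(w)=\Pr(j\in J\mid V_j=w)$ is nondecreasing, and
\[
q_j(w)\,\Pr(V_j>w)\le\Pr(j\in J).
\]
Let $\varphi$ be the standard normal density and $b=\sqrt{2\ln p}$. For every
real $z$,
\[
\varphi(z)=\int_z^\infty v\varphi(v)\,\mathrm dv
\le b\int_z^\infty\varphi(v)\,\mathrm dv+\int_b^\infty v\varphi(v)\,\mathrm dv ,
\]
and the last integral is $\varphi(b)\le1/p$. The density $\varphi_j$ of $V_j$
therefore satisfies $\varphi_j(w)\le b\,\Pr(V_j>w)+1/p$. Since $V_{(k)}=V_j$ for
some $j\in J$, and $\sum_j\Pr(j\in J)=k$,
\[
\Pr(V_{(k)}\in I)\le\sum_j\Pr(j\in J,\,V_j\in I)
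=\int_I\sum_jq_j(w)\varphi_j(w)\,\mathrm dw\le\frac\epsilon\sigma(bk+1).
\]
This is the claimed bound. \qed

\subsection{Proof of Lemma \ref{lem:conc}}

The event $\mathcal B=\{\max_{i,j}|\zeta_{ij}|\le1\}$ fails with probability at
most $2pn\,\e^{-6L}=2(pn)^{-5}$. On $\mathcal B$ we use the usual exponential
moment argument. For all real $z$, $\e^z\ind\{z\le1\}\le1+z+z^2$. Independent
square integrable variables $U_1,\ldots,U_n$ thus satisfy
$\E[\e^{U_i}\ind\{U_i\le1\}]\le\exp(\E U_i+\E U_i^2)$, and Markov's inequality
gives
\[
\Pr\Big(\max_iU_i\le1,\ \sum_i(U_i-\E U_i)>\sum_i\E U_i^2+7L\Big)\le(pn)^{-7}.
\]
Apply this, for all $j,l$ and both signs, to
\[
U_i=\pm\zeta_{ij}\zeta_{il},\qquad U_i=\min\{\zeta_{ij}^4,1\},\qquad
U_i=\pm\sqrt{L/n}\;\zeta_{ij}.
\]
There are at most $5p^2$ choices, and each has $\max_iU_i\le1$ on $\mathcal B$.
For the first kind, $\sum_i\E U_i^2\le b_2^2L$ by the Cauchy--Schwarz inequality.
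For the second, $\sum_i\E U_i^2\le\sum_i\E U_i\le b_2^2L$, and $U_i=\zeta_{ij}^4$
on $\mathcal B$. For the third, $\E U_i=0$ and $\sum_i\E U_i^2\le L$, because the
exponential moment condition forces $\E\zeta_{ij}^2\le1$. A union bound finishes
the proof. \qed

\subsection{Proofs of Theorem \ref{thm:gauss} and Theorem \ref{thm:boot}}

The assertions are trivial if $r_n>1$. Assume $r_n\le1$, so that $L\le n$, and put
\[
\lambda=\frac1{12}\Big(\frac{nL}{B_n^2}\Big)^{1/4}=\frac{L^{3/2}}{12\,r_n},\qquad
\bs\xi_i=\frac{\lambda\bs X_i}{\sqrt n},\qquad \bs Z=\lambda\bs Q,\qquad
\Sigma=\sum_i\E[\bs\xi_i\bs\xi_i^\tr].
\]
Then $12L\lambda/\sqrt n=r_n/B_n\le1/B_n$, and (KS1) and (KS2) give
\[
\E\exp(12L|\xi_{ij}|)\le2,\qquad\sum_i\E\xi_{ij}^4\le12^{-4}b_2^2L,\qquad
\Sigma_{jj}\ge(\lambda b_1)^2 .
\]
Lemma~\ref{lem:conc} applies to $(\bs\xi_i)$ and, by convexity, to
$(\bs Y_i)=(\bs\xi_i'-\bs\xi_i)$. Whenever $L\le a\lesssim L$ and
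$\E(R-a)_+\lesssim(pn)^{-1}$, the right side of \eqref{eq:ks}, with
$\sigma=\lambda b_1$, is
\begin{equation}\label{eq:rate}
\lesssim k^2L^{3/2}/\lambda+(pn)^{-1}\lesssim k^2r_n .
\end{equation}

\medskip
\noindent{\bf Proof of Theorem \ref{thm:gauss}.} Use case (b), where
$\bs S=\lambda\bs T$ and $\E\Gamma=\Sigma$. Lemma~\ref{lem:conc} for $(\bs Y_i)$
provides $a$ with $L\le a\lesssim L$ and $\Pr(R>a)\le7(pn)^{-5}$. A crude bound
suffices on this rare event. We always have
$R\le n(M^2+1+M^4\e^{4M})\le Cn\,\e^{5M}$, and
$\E\e^{10M}\le\sum_{i,j}\E\e^{10|Y_{ij}|}\le2pn$ because $6L>10$. Hence
\[
\E(R-a)_+\le\big\{\E R^2\cdot\Pr(R>a)\big\}^{1/2}
\le C\big\{n^2\cdot pn\cdot(pn)^{-5}\big\}^{1/2}\le C(pn)^{-1}.
\]
Now \eqref{eq:ks} and \eqref{eq:rate} prove \eqref{eq:TQ}. By
Proposition~\ref{prop:anti}, $Q_{(k)}$ has no atoms. So
$\Pr(Q_{(k)}>c_{1-\alpha}^Q)=\alpha$, and the second assertion follows. \qed

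\medskip
\noindent{\bf Proof of Theorem \ref{thm:boot}.} Given the data, $\lambda\bs G$ is
centered Gaussian with covariance
\[
\Gamma=\sum_i\bs\xi_i\bs\xi_i^\tr
-\frac1n\Big(\sum_i\bs\xi_i\Big)\Big(\sum_i\bs\xi_i\Big)^\tr .
\]
Lemma~\ref{lem:conc} for $(\bs\xi_i)$ provides $a$ with $L\le a\lesssim L$ such
that the event $\mathcal E=\{\|\Gamma-\Sigma\|_\infty\le a\}$ has probability at
least $1-7(pn)^{-5}$. On $\mathcal E$, case (a) applies conditionally with
$(R-a)_+=0$, and \eqref{eq:ks} and \eqref{eq:rate} prove \eqref{eq:GQ}.

Let $\eta\lesssim k^2r_n$ be a nonrandom bound for the left sides of \eqref{eq:TQ}
and, on $\mathcal E$, of \eqref{eq:GQ}. Let $c_-\le c_+$ be the endpoints,
possibly infinite, of the nonrandom interval
$\{x:|\Pr(Q_{(k)}>x)-\alpha|\le\eta\}$. By the definition of a quantile,
\[
\Pr^*(G_{(k)}>c^G_{1-\alpha})\le\alpha\le\Pr^*(G_{(k)}\ge c^G_{1-\alpha}).
\]
As $Q_{(k)}$ has no atoms, it follows that $c_-\le c^G_{1-\alpha}\le c_+$ on
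$\mathcal E$. Therefore
\[
\Pr(T_{(k)}>c_+)-\Pr(\mathcal E^c)\le\Pr(T_{(k)}>c^G_{1-\alpha})
\le\Pr(T_{(k)}>c_-)+\Pr(\mathcal E^c).
\]
Finally, $|\Pr(T_{(k)}>c_\pm)-\alpha|\le2\eta$ by \eqref{eq:TQ}, and
$\Pr(\mathcal E^c)\lesssim r_n$. \qed

\subsection{Proof of Corollary \ref{cor:psi}}

Assume again that $r_n\le1$, and let $K=[-pn,pn]^p$. Since
$\E Q_j^2\le b_2B_n\le b_2\sqrt n$, Chebyshev's inequality gives
$\Pr(\bs Q\notin K)\lesssim r_n$. By Corollary~\ref{cor:abs} for the maximum, the
same bound holds for $\Pr(\bs T\notin K)$ and, outside an event of probability at
most $7(pn)^{-5}$, for $\Pr^*(\bs G\notin K)$. It remains to compare the
probabilities of $D=\{\bs x\in K:x_\psi\le t\}$, which we may assume nonempty.

By (KS4) and (KS5), $D$ is the intersection of $K$ with the sets
$\{\psi(|x_{j_1}|,\ldots,|x_{j_k}|)\le t\}$ over distinct $j_1,\ldots,j_k$. These
sets are closed and convex by (KS4) and (KS6), and each involves $k$ coordinates.
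With $h(\bs v)=\max_{\bs x\in D}\bs v^\tr\bs x$, we thus have
\[
D=\{\bs x:\bs v^\tr\bs x\le h(\bs v)\text{ for all }\bs v\in\mathcal V\}.
\]
Fix a $(pn)^{-2}$-net $\mathcal N\subseteq\mathcal V$ in the $\ell_1$ norm, the
same for all $t$. The volume bound on each of the $\binom pk$ coordinate spheres
allows $p\le|\mathcal N|\le\{3p\sqrt k(pn)^2\}^k$, so
$\ln(|\mathcal N|n)\le CkL$. Put
$m(\bs x)=\max_{\bs v\in\mathcal N}\{\bs v^\tr\bs x-h(\bs v)\}$. For $\bs x\in K$,
the expression in braces is $2pn$-Lipschitz in $\bs v$ for the $\ell_1$ norm.
Hence
\begin{equation}\label{eq:sandwich}
K\cap\{m\le-2/(pn)\}\subseteq D\subseteq\{m\le0\}.
\end{equation}

By (KS3) and $\|\bs v\|_1\le\sqrt k$, the vectors
$(\bs v^\tr\bs X_i)_{\bs v\in\mathcal N}$ satisfy (KS1) and (KS2) with $kB_n$ in
place of $B_n$. Apply Remark~\ref{rem:shift} to their maximum, with shift
$(-h(\bs v))_{\bs v\in\mathcal N}$. The distribution functions of $m(\bs T)$ and
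$m(\bs Q)$ then differ by
\[
\lesssim\{k^2B_n^2(kL)^5/n\}^{1/4}=k^{7/4}r_n .
\]
The same holds for $m(\bs G)$ given the data, outside a second event of
probability at most $7(pn)^{-5}$ that does not depend on $t$.
Proposition~\ref{prop:anti} gives
$\Pr(-2/(pn)<m(\bs Q)\le0)\lesssim\sqrt{kL}/(pn)\lesssim k^{7/4}r_n$. By
\eqref{eq:sandwich}, each of $\Pr(\bs T\in D)$, $\Pr(\bs Q\in D)$ and
$\Pr^*(\bs G\in D)$ therefore differs from $\Pr(m(\bs Q)\le0)$ by
$\lesssim k^{7/4}r_n$. \qed

\end{document}
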